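\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{algo}[theorem]{Algorithm}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\ot}{\otimes}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Alternating Least Squares Need Not Converge:\\
Unregularized Alternating Minimization with Application to
Matrix and Tensor Approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
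We study alternating minimization without proximal terms, whose best-known
instance is Alternating Least Squares (ALS). Our main result is that the
tensors generated by ALS for canonical polyadic approximation, which always
form a bounded sequence, need not converge. For the $3\times3\times3$
determinant tensor and rank two, every run whose squared error falls below
$4$ has uniquely solvable subproblems from then on, drives the squared error
to its infimum $15/4$, and has a whole circle of cluster points. We also
determine what survives for two blocks. For semialgebraic generalized DC
(Difference-of-Convex functions) programs with a biaffine least squares
coupling, bounded iterates imply convergence of the fitted values. For
nonnegative matrix factorization no boundedness assumption is needed. This
conclusion is sharp in two ways, already for low-rank matrix completion:
the completed matrix can oscillate forever while the factors stay bounded,
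and the fitted values themselves can oscillate forever when the factors are
unbounded.
\end{abstract}

\section{Introduction}\label{Sec:Intro}
Many models in imaging and data analysis become easy once all but one block
of variables is frozen. A broad class is the generalized DC program studied
by He and Zhang \cite{HZ22},
\begin{equation}\label{eq:problem}
\min_{x,y}\;\bigl\{\Phi(x,y):=\theta_1(x)+\theta_2(y)+h(x,y)\bigr\},
\qquad \theta_i=f_i-g_i,
\end{equation}
where $f_i,g_i$ are convex and $h$ is smooth. The plainest method for it is
\begin{equation}\label{eq:AM}
x^{k+1}\in\argmin_x\Phi(x,y^k),\qquad
y^{k+1}\in\argmin_y\Phi(x^{k+1},y).
\end{equation}
For smooth problems with two convexly constrained blocks, its cluster points
are stationary \cite{GS00}, while for three blocks even this can fail
\cite{Pow73}. Bolte and Pauwels \cite{BP22} showed that \eqref{eq:AM} need
not converge for a smooth convex function. Their function interpolates
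infinitely many polygons, and does not address the polynomial objectives of
data fitting.

Convergence of the whole sequence is usually obtained from the
Kurdyka--{\L}ojasiewicz (K{\L}) inequality with two safeguards. The
subproblems carry proximal terms or are uniformly strongly convex, and the
iterates are assumed to be bounded; see \cite{ABRS10,BST14,XY13} and, for
recent developments, \cite{BMMS26,CFS26}. The unified Bregman algorithm of
\cite{HZ22} relies on both. Its authors motivate the proximal terms by
uniqueness of the subproblem solutions. They recover unregularized schemes
by taking zero kernels, but caution that their analysis need not cover such
special cases. They also suggest that assumptions such as boundedness might
be weakened. This raises a basic question: if the objective is polynomial
and every subproblem has a unique solution, what converges without the
safeguards?

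The most important test case is ALS for canonical polyadic tensor
approximation, in use since 1970 \cite{CC70,Har70,KB09}. Its factors can
blow up, because best approximations need not exist \cite{dSL08}. The
approximating \emph{tensors}, however, are always bounded, and their
increments are square summable. Thus they either converge or have a
continuum of cluster points; see \cite{EHK15,Moh13} for analyses at this
level. Convergence is known in rank one \cite{Usc15,WC14}, near
nondegenerate minimizers \cite{Usc12}, and under nondegeneracy conditions on
the factors \cite{XY13,Yan23}. To our knowledge, it has remained undecided
whether the tensors always converge.

In this paper, we show that they do not, in the smallest rank left open and
for a classical tensor. Let $T$ be the determinant (cross product) tensor on
$\RR^3$. The infimum of $\|T-X\|^2$ over tensors of rank two is $15/4$.
Theorem~\ref{thm:main} states that \emph{every} ALS run with
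$\|T-X^0\|^2<4$ approaches this infimum, while $X^k$ keeps turning about a
fixed axis through an angle asymptotic to $(\log k)/(12\sqrt3)$. So no run
for this tensor is both asymptotically optimal and convergent.

We also answer the question for two-block least squares. Bounded iterates
force the fitted values to converge, with neither proximal terms nor
uniqueness (Corollary~\ref{cor:fit}). This yields an unconditional theorem
for nonnegative matrix factorization (Corollary~\ref{cor:nmf}). On the other
hand, the bounded iterates themselves can diverge from almost every starting
point (Theorem~\ref{thm:bounded}), and so can the fitted values when
boundedness is dropped (Theorem~\ref{thm:unbounded}). An exact simulation
result transfers both failures to matrix completion
(Theorem~\ref{thm:lift}).

Section~\ref{Sec:Pre} collects the tools we need, and Section~\ref{Sec:Alg}
describes the algorithm and its special cases. The convergence results are
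proved in Section~\ref{Sec:Conv} and the counterexamples in
Section~\ref{Sec:Ex}. Section~\ref{Sec:Con} lists remaining questions.

\section{Preliminaries}\label{Sec:Pre}
All norms are Euclidean or Frobenius. We write $\partial$ for the limiting
subdifferential and $g^*$ for the convex conjugate. The \emph{rank} of a
tensor is the least number of real terms $a\ot b\ot c$ that sum to it.

We use the K{\L} inequality in the following form; see
\cite[Theorem 14 and its corollaries]{BDLS07}.

\begin{lemma}\label{lem:KL}
Let $F$ be proper, lower semicontinuous and semialgebraic, let $K$ be
bounded, and let $F^*\in\RR$. There are $c,\varepsilon>0$ and
$\vartheta\in[0,1)$ such that
$\dist(0,\partial F(z))\ge c\,(F(z)-F^*)^\vartheta$ for all $z\in K$ with
$F^*<F(z)<F^*+\varepsilon$.
\end{lemma}

The next lemma follows by expanding the square and using the optimality
condition at $x^+$.

\begin{lemma}\label{lem:LS}
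Let $f$ be proper and convex, let $L$ be affine, and let $x^+$ minimize
$f+\|L(\cdot)\|^2$. Then
$f(x)+\|L(x)\|^2\ge f(x^+)+\|L(x^+)\|^2+\|L(x)-L(x^+)\|^2$ for all $x$.
\end{lemma}

\begin{lemma}[de Silva and Lim {\cite[Theorem 1.1]{dSL08}}]\label{lem:dSL}
A limit of third-order real tensors of rank at most two either has rank at
most two, or equals $a'\ot b\ot c+a\ot b'\ot c+a\ot b\ot c'$ with linearly
independent pairs $(a,a')$, $(b,b')$, $(c,c')$.
\end{lemma}

The last lemma is immediate in a norm for which $\|M\|<1$.

\begin{lemma}\label{lem:rec}
Let $v_{j+1}=M_jv_j+c_j$, where $M_j\to M$, $c_j\to c$, and $M$ has spectral
radius less than one. Then $v_j\to(I-M)^{-1}c$. If all $c_j$ vanish, then
$v_j\to0$ geometrically.
\end{lemma}

\section{The Unregularized Alternating Minimization Algorithm}\label{Sec:Alg}
In this section, we state the scheme and identify the special cases treated
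later.

\begin{algo}\label{alg}
Given an objective with finitely many blocks of variables and a starting
point, visit the blocks cyclically, and replace the current block by a
global minimizer of the objective with the other blocks fixed.
\end{algo}

One replacement is a \emph{step} and one cycle is a \emph{sweep}. We index
steps by $j$ and sweeps by $k$.

\begin{remark}[generalized DC programming]\label{rem:DC}
With zero kernels and no linearized part of $h$, the algorithm of
\cite{HZ22} chooses $\xi^{k+1}\in\partial g_1(x^k)$ and
$\eta^{k+1}\in\partial g_2(y^k)$, and then
\begin{equation}\label{eq:DC}
\begin{aligned}
x^{k+1}&\in\argmin_x\{f_1(x)-\langle x,\xi^{k+1}\rangle+h(x,y^k)\},\\
y^{k+1}&\in\argmin_y\{f_2(y)-\langle y,\eta^{k+1}\rangle+h(x^{k+1},y)\}.
\end{aligned}
\end{equation}
In the Fenchel--Young surrogate of \cite{HZ22},
\[
\Psi=f_1(x)+g_1^*(\xi)-\langle x,\xi\rangle
     +f_2(y)+g_2^*(\eta)-\langle y,\eta\rangle+h(x,y)\;\ge\;\Phi(x,y),
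\]
$x$ does not interact with $\eta$, and $y$ does not interact with $\xi$.
Hence \eqref{eq:DC} is Algorithm~\ref{alg} for $\Psi$ with only \emph{two}
blocks, which are updated in turn to $(x^{k+1},\eta^{k+1})$ and
$(y^{k+1},\xi^{k+2})$.
\end{remark}

\begin{remark}[two-block least squares]
When $h(x,y)=\|B(x,y)-b\|^2$ with $B$ affine in each block, we call $B(x,y)$
the \emph{fitted value}. Examples are bilinear inverse problems,
\begin{equation}\label{eq:bil}
F(x,y)=\sum_{l=1}^m(x^\top A_ly-b_l)^2,\qquad x,y\in\RR^n,
\end{equation}
which include the data term of blind deconvolution, and matrix completion
\cite{JNS13},
\begin{equation}\label{eq:MC}
\sum_{(i,i')\in\Omega}\bigl((UV^\top)_{ii'}-b_{ii'}\bigr)^2,
\qquad U,V\in\RR^{N\times r}.
\end{equation}
In \eqref{eq:MC} the fitted value consists of the entries of $UV^\top$ in
$\Omega$.
\end{remark}

\begin{remark}[tensor approximation]
ALS of rank $R$ for a tensor $T$ is Algorithm~\ref{alg} for
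\begin{equation}\label{eq:CP}
\|T-X\|^2,\qquad X=\sum_{l=1}^Ra_l\ot b_l\ot c_l,
\end{equation}
with the three blocks $(a_l)_l$, $(b_l)_l$, $(c_l)_l$. The fitted value is
$X$. The customary normalization of the factors does not change the sequence
of tensors.
\end{remark}

\section{Convergence analysis}\label{Sec:Conv}
This section concerns two blocks. Our assumption links consecutive points
only through their objective values, so that iterates may be rescaled.

\begin{assumption}\label{ass}
The function $F(x,y)=\theta_1(x)+\theta_2(y)+h(x,y)$ is semialgebraic and
bounded below, the $\theta_i$ are proper and lower semicontinuous, and
$\nabla h$ is locally Lipschitz. The sequence $\{z^j\}$ is bounded and
$F(z^0)<\infty$. For each $j$, one block of $z^j$ is optimal given the
other, and minimizing over the other block gives the value $F(z^{j+1})$.
\end{assumption}

Put $\Delta_j=F(z^j)-F(z^{j+1})$. We compare the exact step with a proximal
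step that is never taken. Comparisons of this kind are classical for two
blocks \cite{GS00}.

\begin{lemma}\label{lem:virtual}
Under Assumption~\ref{ass}, there are $C>0$ and points $\hat z^j$ with
\[
\|\hat z^j-z^j\|^2\le\Delta_j,\qquad F(z^{j+1})\le F(\hat z^j)\le F(z^j),
\qquad\dist(0,\partial F(\hat z^j))\le C\sqrt{\Delta_j}.
\]
\end{lemma}

\begin{proof}
Let $z^j=(x,y)$, with $x$ optimal, say. Let $\hat y$ minimize
$F(x,\cdot)+\|\cdot-y\|^2$ and set $\hat z^j=(x,\hat y)$. Then
$F(z^{j+1})\le F(\hat z^j)\le F(z^j)-\|\hat y-y\|^2$, which gives the first
two claims and shows that $\{\hat z^j\}$ is bounded. The optimality
conditions for $x$ and $\hat y$ give
\[
\bigl(\nabla_xh(x,\hat y)-\nabla_xh(x,y),\;2(y-\hat y)\bigr)
\in\partial F(\hat z^j).
\]
The third claim follows because $\nabla h$ is Lipschitz on bounded sets.
\end{proof}

The summation argument of \cite{AB09} now applies to $\sqrt{\Delta_j}$ in
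place of the step length.

\begin{theorem}\label{thm:sum}
Under Assumption~\ref{ass}, $\sum_j\sqrt{\Delta_j}<\infty$.
\end{theorem}

\begin{proof}
Let $F^*=\lim F(z^j)$ and $r_j=F(z^j)-F^*$. We may assume that all $r_j>0$.
For large $j$, Lemmas~\ref{lem:KL} and \ref{lem:virtual} give
$c\,r_{j+1}^\vartheta\le C\sqrt{\Delta_j}$. By concavity of
$s\mapsto s^{1-\vartheta}$, there is a constant $C'$ with
\[
\Delta_{j+1}\le\frac{r_{j+1}^\vartheta}{1-\vartheta}
\bigl(r_{j+1}^{1-\vartheta}-r_{j+2}^{1-\vartheta}\bigr)
\le C'\sqrt{\Delta_j}\bigl(r_{j+1}^{1-\vartheta}-r_{j+2}^{1-\vartheta}\bigr).
\]
Thus $2\sqrt{\Delta_{j+1}}\le\sqrt{\Delta_j}
+C'(r_{j+1}^{1-\vartheta}-r_{j+2}^{1-\vartheta})$, and we sum over $j$.
\end{proof}

\begin{corollary}\label{cor:fit}
In \eqref{eq:problem}, let $f_i$ be proper, lower semicontinuous and convex,
let $g_i$ be finite and convex, and let all four be semialgebraic. Let
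$h=\|B-b\|^2$ with $B$ biaffine, and $\inf\Phi>-\infty$. For every bounded
run of \eqref{eq:DC}, the sequence $\{B(x^k,y^k)\}$ has finite length and
converges.
\end{corollary}

\begin{proof}
Subgradients of $g_i$ are bounded on bounded sets. By Remark~\ref{rem:DC},
Assumption~\ref{ass} holds for $\Psi$ after the first sweep. By
Lemma~\ref{lem:LS}, step $j$ moves the fitted value by at most
$\sqrt{\Delta_j}$.
\end{proof}

\begin{corollary}\label{cor:nmf}
Apply Algorithm~\ref{alg} to $\min\{\|UV^\top-M\|^2\mid U,V\ge0\}$. For
every $M$, every inner dimension, every feasible starting point and every
choice of subproblem solutions, the products $U^k(V^k)^\top$ converge. The
limit is $\bar U\bar V^\top$ for a Karush--Kuhn--Tucker pair
$(\bar U,\bar V)$.
\end{corollary}

\begin{proof}
After the first step $\|UV^\top-M\|\le\|M\|$, because the zero factor is
feasible. By nonnegativity, corresponding columns satisfy
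$\|u_l\|\|v_l\|\le\|UV^\top\|\le2\|M\|$. Replacing $(u_l,v_l)$ by
$(\lambda u_l,v_l/\lambda)$ with $\lambda>0$ preserves the product, block
optimality and the optimal value of each subproblem. Such rescalings, chosen
separately at each step, bound all columns by $\max\{1,\sqrt{2\|M\|}\}$. The
rescaled points $z^j$ satisfy Assumption~\ref{ass}, so the products converge
by Theorem~\ref{thm:sum} and Lemma~\ref{lem:LS}. By Lemma~\ref{lem:virtual}
and closedness of the normal cone map, every cluster point of $\{z^j\}$ is a
Karush--Kuhn--Tucker pair.
\end{proof}

\section{Counterexamples}\label{Sec:Ex}
We first show that Corollary~\ref{cor:fit} is sharp, and then prove the main
theorem. Section~\ref{sub:CP} can be read independently of the two
subsections before it.

\subsection{Bilinear inverse problems}
Both examples below have the form \eqref{eq:bil} with integer data. In the
first, the power method drives variables whose influence on the objective
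fades as fast as the power method converges.

\begin{theorem}\label{thm:bounded}
For $x,y\in\RR^4$ put $p=(x_3y_2,x_4y_1)^\top$, $q=(x_2y_3,x_1y_4)^\top$ and
\[
F=(x_1y_1-2)^2+(x_1y_2)^2+(x_2y_1)^2+(x_2y_2-1)^2+\|p-Pq\|^2,\qquad
P=\begin{pmatrix}1&1\\2&1\end{pmatrix}.
\]
Suppose $y_1^0y_2^0\ne0$ and $(y_3^0,y_4^0)\ne0$. Then all subproblems of
Algorithm~\ref{alg} have unique solutions, the iterates are bounded, and
$F(x^k,y^k)\to\min F=1$ geometrically. However, $x_1^ky_3^k$ does not
converge.
\end{theorem}

\begin{proof}
If $y_1y_2\ne0$, then for each $(x_1,x_2)$ exactly one choice of $(x_3,x_4)$
makes $p=Pq$. The same holds with the blocks exchanged. Hence, by induction,
all steps are unique, $p=Pq$ after each of them, and
\[
(x_1^{k+1},x_2^{k+1})=\frac{(2y_1^k,\,y_2^k)}{(y_1^k)^2+(y_2^k)^2},\qquad
(y_1^{k+1},y_2^{k+1})
=\frac{(2x_1^{k+1},\,x_2^{k+1})}{(x_1^{k+1})^2+(x_2^{k+1})^2}.
\]
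With $s=y_2^0/y_1^0$, this gives $y_2^k/y_1^k=4^{-k}s$ and
$x_2^k/x_1^k=2\cdot4^{-k}s$ for $k\ge1$. It also gives
$y_1^{k+1}/y_1^k=1+O(16^{-k})$ and $x_1^ky_1^k=2+O(16^{-k})$. So $x_1^k$ and
$y_1^k$ have nonzero limits, and $F(x^k,y^k)=1+O(16^{-k})$. The value $1$ is
minimal, being the squared distance from $\diag(2,1)$ to the matrices of
rank at most one.

Let $D=\diag(1/4,1)$. For $k\ge1$, the step to $x^{k+1}$ multiplies $q$ by
$(x_1^{k+1}/x_1^k)D$, and the step to $y^{k+1}$ multiplies $p$ by
$(y_1^{k+1}/y_1^k)D$. Thus $\tilde q^k=4^kq(x^k,y^k)/(x_1^ky_1^k)$ satisfies
\[
\tilde q^{k+1}=4P^{-1}DPD\,\tilde q^k
=\begin{pmatrix}7/4&3\\-3/2&-2\end{pmatrix}\tilde q^k .
\]
Here $\tilde q^1\ne0$, since $q(x^1,y^0)\ne0$. The matrix has determinant
$1$ and trace $-1/4$. Therefore $\{\tilde q^k\}$ is bounded, and
$\tilde q_1^k=\rho\cos(k\alpha+\alpha_0)$ with $\rho>0$ and
$\cos\alpha=-1/8$. Since $p,q=O(4^{-k})$, the variables $x_3,x_4,y_3,y_4$
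stay bounded. Finally, $x_1^ky_3^k=x_1^ky_1^k\,\tilde q_1^k/(2s)$ does not
converge.
\end{proof}

The second example starts from the familiar nonattainment of the infimum in
problems with missing data (see, e.g., \cite{GG11}), and converts the escape
to infinity into a rotation.

\begin{theorem}\label{thm:unbounded}
Let $J$ be the rotation of $\RR^2$ by $\pi/2$. For $x=(u,s)$ and $y=(v,t)$
in $\RR^2\times\RR$ put
\[
F=\|uv^\top-I\|^2+\|sv\|^2+(st+\langle u,Jv\rangle-1)^2 .
\]
Suppose $v^0\ne0$ and $t^0\ne0$. Then all subproblems of
Algorithm~\ref{alg} have unique solutions and $F(x^k,y^k)\to\inf F=1$.
However, every orthogonal projector of rank one on $\RR^2$ is a cluster
point of the fitted block $u^k(v^k)^\top$.
\end{theorem}

\begin{proof}
Given $(v,t)$, set $\tau=t/\|v\|$ and write
$u=(\alpha v+\beta Jv)/\|v\|^2$ and $s=\gamma/\|v\|$. Then
\[
F=1+(\alpha-1)^2+\beta^2+\gamma^2+(\gamma\tau+\beta-1)^2 .
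\]
The unique minimizer is $\alpha=1$, $\beta=1/(\tau^2+2)$,
$\gamma=\tau\beta$, with value $1+\beta$. As $s\ne0$, the variable $t$
annihilates the last residual in the next step. That step therefore has the
unique solution $v^+=u/(\|u\|^2+s^2)$, $t^+=1/s$, and
\[
|\tau^+|=\frac{1+\beta^2+\gamma^2}{|\gamma|\sqrt{1+\beta^2}}
\ge\frac1{|\gamma|}=|\tau|+\frac2{|\tau|}.
\]
So $|\tau_k|\to\infty$ and $F(x^k,y^k)\to1$, which is a lower bound for the
first term of $F$. Expanding the last display gives
$|\tau^+|=|\tau|+3/|\tau|+O(|\tau|^{-3})$, whence $\tau_k^2\sim6k$. Sweep
$k$ turns $v$ by $\arctan\beta_k\sim1/(6k)$. These angles tend to zero and
have infinite sum, and $u^k(v^k)^\top=v^k(v^k)^\top/\|v^k\|^2+o(1)$.
\end{proof}

\subsection{Matrix completion}
One might hope that entrywise observations are too special to produce such
behavior. The next theorem, which uses the standard device of lifting a
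graph by a finite group, shows that they are universal.

\begin{theorem}\label{thm:lift}
Let $F$ be given by \eqref{eq:bil} with integer matrices $A_l$. There are an
instance of \eqref{eq:MC} and a linear map
$\Lambda:\RR^n\to\RR^{N\times r}$ with the following properties.
\begin{enumerate}
\item[\rm(i)] If $\{(x^k,y^k)\}$ is a run of Algorithm~\ref{alg} for $F$
with uniquely solvable subproblems, then $\{(\Lambda x^k,\Lambda y^k)\}$ is
such a run for \eqref{eq:MC}.
\item[\rm(ii)] Every $2x_iy_{i'}$ is an entry of
$\Lambda x(\Lambda y)^\top$, and every $2x^\top A_ly$ is an entry in
$\Omega$.
\end{enumerate}
Consequently, ALS for matrix completion has a bounded run along which
$U^k(V^k)^\top$ diverges, and a run along which an observed entry of
$U^k(V^k)^\top$ diverges. Both have uniquely solvable subproblems.
\end{theorem}

\begin{proof}
Twice a matrix unit, its negative, and the zero matrix are each a sum of two
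signed permutation matrices. So for a sufficiently large even $M$, each
$2A_l$ is a sum of $M$ signed permutation matrices. Let $r=nM$ and
$\iota x=(x,\dots,x)\in\RR^r$. Let $\Gamma$ be the finite group of matrices
$S=\diag(S_1,\dots,S_M)$ with signed permutation blocks. Then
\begin{equation}\label{eq:compress}
\langle\iota x,S\iota y\rangle=x^\top(S_1+\dots+S_M)y .
\end{equation}
Form a list $(S^{(s)},\beta_s)$, $s\in\mathbb Z_L$, with repetitions
allowed. For each $l$, include all $M!$ orderings of the chosen summands of
$2A_l$, with $\beta_s=2b_l$. Also include every $S\in\Gamma$ whose blocks
sum to zero, with $\beta_s=0$.

Suppose $F(\cdot,y)$ has the unique minimizer $x^+$, so that $y\ne0$.
Consider
\[
E(u)=\sum_s\bigl(\langle u,S^{(s)}\iota y\rangle-\beta_s\bigr)^2,
\qquad u=(u_1,\dots,u_M)\in\RR^r.
\]
To see that $E$ is strictly convex, let $u$ be orthogonal to all
$S^{(s)}\iota y$. Compare two zero-sum elements that have blocks
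$(S_0,-S_0)$ and $(-S_0,S_0)$ in positions $i,i'$ and agree elsewhere. This
gives $\langle u_i-u_{i'},S_0y\rangle=0$ for every signed permutation $S_0$,
so $u=\iota x$ for some $x$. Then $x^\top A_ly=0$ for all $l$, and
uniqueness of $x^+$ forces $x=0$.

The function $E$ is invariant under permutations of $u_1,\dots,u_M$, so its
minimizer lies in the range of $\iota$. By \eqref{eq:compress},
$E(\iota x)=4\,M!\,F(x,y)$, and the minimizer is $\iota x^+$. The same
argument applies to the transposed list and the $y$-subproblem.

Index rows and columns by $\Gamma\times\mathbb Z_L$. In row $(g,t)$ and
column $(gS^{(s)},t+s)$ observe the value $\beta_s$; these positions are
distinct. Let row $(g,t)$ of $\Lambda x$ be $g\iota x$. If $V=\Lambda y$,
the subproblem for row $(g,t)$ of $U$ is to minimize $E(g^\top u)$, and its
unique solution is $g\iota x^+$. Column $(g,t)$ is observed in the rows
$(g(S^{(s)})^\top,t-s)$, so the update of $V$ is treated in the same way.
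This proves (i), and (ii) follows from \eqref{eq:compress}. The last
assertions follow from Theorems~\ref{thm:bounded} and \ref{thm:unbounded}.
\end{proof}

\subsection{Tensor approximation}\label{sub:CP}
Define $T\in\RR^{3\times3\times3}$ by
$\langle T,a\ot b\ot c\rangle=\det(a,b,c)$, so that $\|T\|^2=6$. It is
invariant under $SO(3)$, acting on all modes at once, and under the shift
$\sigma(a\ot b\ot c)=b\ot c\ot a$.

Write $\RR^3=\mathbb C\oplus\RR e$, where $e$ is the third unit vector, and
let $R_\theta$ be the rotation by $\theta$ about $e$. For $u,v\in\mathbb C$
we have $u\times v=\operatorname{Im}(\bar uv)\,e$ and $e\times u=iu$. Put
$u_m=\exp(2\pi i(m-1)/3)$ and
\[
W=\tfrac{\sqrt3}{2}\,(e\ot u_2\ot u_3+u_1\ot e\ot u_3+u_1\ot u_2\ot e).
\]
For $\varepsilon\ne0$, the rank-two tensor
\begin{equation}\label{eq:start}
\frac{\sqrt3}{4\varepsilon}\Bigl(\bigotimes_{m=1}^3(u_m+\varepsilon e)
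-\bigotimes_{m=1}^3(u_m-\varepsilon e)\Bigr)
=W+\tfrac{\sqrt3}{2}\varepsilon^2\,e\ot e\ot e
\end{equation}
has squared error $\frac{15}4+\frac34\varepsilon^4$, which is less than $4$
for small $\varepsilon$.

We first rewrite ALS without factors. Let $\mathcal U$ be the set of limits
$X$ of tensors of rank at most two that satisfy $\|T-X\|^2<4$. Let
$\LL(X)\subset\RR^3\ot\RR^3$ be the span of the slices $X_{m\cdot\cdot}$.
Define the linear map $G$ by $G(b\ot c)=b\times c$. For a plane
$\PP\subset\RR^3\ot\RR^3$ with orthogonal basis $E_1,E_2$, the orthogonal
projection of $T$ onto $\RR^3\ot\PP$ is
\begin{equation}\label{eq:proj}
\Pi(\PP)=\frac{GE_1\ot E_1}{\|E_1\|^2}+\frac{GE_2\ot E_2}{\|E_2\|^2}.
\end{equation}

\begin{lemma}\label{lem:intrinsic}
All three unfoldings of any $X\in\mathcal U$ have rank two. Suppose ALS of
rank two starts at $X^0\in\mathcal U$. Then its subproblems have unique
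solutions, and the tensor after $k$ sweeps is $X^k=Y^{3k}$, where
\[
Y^0=X^0,\qquad Y^{j+1}=\sigma\Pi(\LL(Y^j)).
\]
\end{lemma}

\begin{proof}
The unfoldings have rank at most two. If $X=a\ot E$ with $\|a\|=1$, then
$\|T-X\|^2\ge6-\|T(a,\cdot,\cdot)\|^2=4$, and likewise in the other modes.
This proves the first claim. So if
$X=\sum_{l=1}^2a_l\ot b_l\ot c_l\in\mathcal U$, then $b_1\ot c_1$ and
$b_2\ot c_2$ form a basis of $\LL(X)$. The subproblem for $(a_1,a_2)$ thus
has a unique solution, and it produces $\Pi(\LL(X))\in\mathcal U$. The shift
$\sigma$ fixes $T$ and moves the next block to the first position.
\end{proof}

The next lemma identifies all possible cluster points.

\begin{lemma}\label{lem:global}
The infimum of $\|T-X\|^2$ over tensors of rank at most two is $15/4$. In
the setting of Lemma~\ref{lem:intrinsic}, every cluster point of the bounded
sequence $\{Y^j\}$ lies in $SO(3)\cdot W$.
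\end{lemma}

\begin{proof}
Let $H_2,H_3\subset\RR^3$ be planes and let $G_0$ be the restriction of $G$
to $H_2\ot H_3$. After a rotation, $H_2=\spn(u,e)$ and $H_3=\spn(v,e)$ with
unit vectors $u,v\in\mathbb C$ and $\kappa=-\langle u,v\rangle\in[0,1]$. The
orthogonal vectors
\begin{equation}\label{eq:eig}
u\ot e+e\ot v,\qquad u\ot v,\qquad u\ot e-e\ot v,\qquad e\ot e
\end{equation}
have orthogonal images under $G$. They are therefore eigenvectors of
$G_0^*G_0$, with eigenvalues $1+\kappa\ge1-\kappa^2\ge1-\kappa\ge0$. Hence
$\|\Pi(\PP)\|^2\le2+\kappa-\kappa^2\le9/4$ for every plane
$\PP\subset H_2\ot H_3$. Together with \eqref{eq:start}, this proves the
first claim.

By Pythagoras, $\|Y^{j+1}-\sigma Y^j\|^2$ equals the decrease of the squared
error, and so tends to zero. Let $X$ be a cluster point. Then
$X\in\mathcal U$, and $\sigma X$ and $\sigma^2X$ are cluster points too.
Since $\LL$ is continuous on $\mathcal U$, all three are fixed by
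$\Pi\circ\LL$. In particular $\|X\|^2=6-\|T-X\|^2>2$. By
Lemma~\ref{lem:dSL} there are two cases.

\emph{Case 1: $X=\sum_{l=1}^2a_l\ot b_l\ot c_l$.} Let $H_1,H_2,H_3$ be the
spans of the three pairs of factors, and let $\PP=\LL(X)$, so that
$H_1=G\PP$. The residual $T-X$ is orthogonal to $\RR^3\ot b_l\ot c_l$,
$a_l\ot\RR^3\ot c_l$ and $a_l\ot b_l\ot\RR^3$. Among three indices from
$\{1,2\}$ two coincide, so the residual is orthogonal to
$H_1\ot H_2\ot H_3$. For $E'\in\PP$ and $E\in H_2\ot H_3$ with $E\perp\PP$,
it follows that
\[
\langle GE',GE\rangle=\langle T,GE'\ot E\rangle
=\langle X,GE'\ot E\rangle=0 .
\]
Thus $\PP$ is invariant under $G_0^*G_0$, and the two corresponding
eigenvalues sum to $\|X\|^2>2$. This forces $0<\kappa<1$, and $\PP$ must be
spanned by the first two vectors in \eqref{eq:eig}. That plane contains only
one line of rank-one matrices, whereas $\PP$ is spanned by $b_1\ot c_1$ and
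$b_2\ot c_2$. So this case does not occur.

\emph{Case 2: $X=a'\ot b\ot c+a\ot b'\ot c+a\ot b\ot c'$, with unit vectors
$a,b,c$.} Now $\LL(X)=\spn(b\ot c,\,b'\ot c+b\ot c')$, and similarly in the
other modes. So $\|T-X\|^2$ is stationary with respect to all six vectors.
Stationarity in $a',b',c'$ says that $X$ is the projection of $T$ onto
$\RR^3\ot b\ot c+a\ot\RR^3\ot c+a\ot b\ot\RR^3$. Hence $\|X\|^2$ equals
\[
f(a,b,c)=\|b\times c\|^2+\|c\times a\|^2+\|a\times b\|^2-2\det(a,b,c)^2 .
\]
Stationarity in $a,b,c$ then makes $(a,b,c)$ a critical point of $f$ on the
product of three spheres.

If $a,b,c$ are independent, their inner products
$\kappa_1,\kappa_2,\kappa_3$ can be varied freely, and
$f=1+\sum\kappa_m^2-4\kappa_1\kappa_2\kappa_3$. At a critical point
$\kappa_m^2=2\kappa_1\kappa_2\kappa_3$ for all $m$. Then $f\in\{1,5/4\}$,
contrary to $f>2$.

We may therefore rotate $a,b,c$ into $\mathbb C$, where
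$f=\frac94-\frac14|s|^2$ with $s=a^2+b^2+c^2$. At a critical point either
$s=0$, or $a^2,b^2,c^2$ are real multiples of $s$. The latter gives
$|s|\in\{1,3\}$ and $f\le2$. Hence $s=0$. Up to signs and an element of
$SO(3)$ we then have $(a,b,c)=(u_1,u_2,u_3)$, for which the projection is
$W$.
\end{proof}

We now introduce local coordinates. For $p=(\ell,\phi,\delta,\nu_1,\nu_2)$
near $0$, put $\psi=2\pi/3+\phi$, $t=\exp\ell$, $u=u_1$, $v=\exp(i\psi)$,
and let $\PP(p)$ be the span of
\[
E_1=u\ot v+\delta\,e\ot e+\nu_1(u\ot e-e\ot v),\qquad
E_2=u\ot e+t\,e\ot v+\nu_2\,e\ot e .
\]
Consider a plane near $\PP(0)$ that lies in a product $H_2\ot H_3$ of two
planes. It equals $Q\PP(p)$ for a unique $(Q,p)$ near $(I,0)$ in
$SO(3)\times\RR^5$, and $(Q,p)$ depends smoothly on it. Indeed, $H_2$ and
$H_3$ are the column and row spaces of any of its rank-two elements. The
line $H_2\cap H_3$ and its orthogonal complements in $H_2$ and $H_3$ fix $Q$
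and $\phi$. The other four parameters form a chart of the Grassmannian of
planes in $H_2\ot H_3$.

Since $\sigma\Pi(\PP(0))=W$ and $\LL(W)=R_{2\pi/3}\PP(0)$, one step of ALS
takes the form
\begin{equation}\label{eq:step}
\LL\bigl(\sigma\Pi(\PP(p))\bigr)=Q(p)\,\PP(p^+),
\end{equation}
where $(Q(p),p^+)$ is smooth in $p$ and equals $(R_{2\pi/3},0)$ at $p=0$.

In the bases $(u,e)$ and $(v,e)$, the quadratic form
$\det(\alpha E_1+\beta E_2)$ has discriminant $4t\,d(p)$, where
\[
d(p)=\delta+\nu_1^2+\frac{(\nu_2+(1-t)\nu_1)^2}{4t}.
\]
So $\PP(p)$ is spanned by two rank-one matrices if and only if $d(p)>0$. We
write $\nu=(\nu_1,\nu_2)^\top$ and $\zeta=(\ell,\phi)^\top$.

\begin{lemma}\label{lem:local}
As $p\to0$,
\begin{align}
\nu^+&=(M_1+o(1))\,\nu,\label{eq:nu}\\
\zeta^+&=(M_2+o(1))\,\zeta+d(p)^2\bigl((1,0)^\top+o(1)\bigr)+O(\|\nu\|),
\label{eq:zeta}\\
d(p^+)&=d(p)\exp\bigl(-\ell-\ell^++O(\|\nu\|)\bigr),\label{eq:d}\\
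Q(p)&=R_\psi+O(\|\nu\|),\label{eq:Q}
\end{align}
where
\[
M_1=\begin{pmatrix}1/2&-1/2\\1/3&0\end{pmatrix},\qquad
M_2=\begin{pmatrix}-1/2&\sqrt3/2\\-1/(2\sqrt3)&-1/2\end{pmatrix}
\]
have spectral radii $1/\sqrt6$ and $1/\sqrt2$, respectively.
\end{lemma}

\begin{proof}
First let $\nu=0$. By \eqref{eq:proj}, $\Pi(\PP(p))$ is a multiple of
\[
e\ot E_1+w\ot E_2,\qquad
w=\frac{(1+\delta^2)\,i\,(tv-u)}{(1+t^2)\sin\psi}.
\]
After the shift, its slices along $u$ and $e$ are $v\ot e+e\ot w$ and
$t\,v\ot w+\delta\,e\ot e$. Therefore $Q(p)=R_\psi$, $\nu^+=0$,
$\delta^+=\delta/(tt^+)$, and
\begin{equation}\label{eq:exact}
t^+\exp(i\psi^+)=\frac wv=\frac{1+\delta^2}{1+t^2}\,(-1+i\chi),\qquad
\chi=\frac{t-\cos\psi}{\sin\psi}.
\end{equation}
To first order $\chi=\sqrt3+2\ell/\sqrt3+2\phi$, and the derivative of
$\log(-1+i\chi)$ at $\chi=\sqrt3$ is $(\sqrt3-i)/4$. Taking logarithms in
\eqref{eq:exact} gives \eqref{eq:zeta} for $\nu=0$. By smoothness,
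\eqref{eq:zeta} and \eqref{eq:Q} hold in general.

Each of the conditions $d(p)>0$ and $d(p^+)>0$ is equivalent to
$\Pi(\PP(p))$ having rank two. As $\partial d/\partial\delta=1$, continuity
shows that $d(p^+)$ vanishes on the smooth hypersurface $\{d=0\}$. Thus
$d(p^+)/d(p)$ extends to a smooth function. It equals $1/(tt^+)$ when
$\nu=0$, which proves \eqref{eq:d}.

Since $\nu^+$ vanishes whenever $\nu=0$, for \eqref{eq:nu} it suffices to
compute $\partial\nu^+/\partial\nu$ at $p=0$. Take $\ell=\phi=\delta=0$, so
that $v=u_2$. Put $w=u_3$ and discard terms of order $\|\nu\|^2$. Then
\[
\Pi(\PP(p))=\tfrac{\sqrt3}2(\tilde e\ot E_1+w\ot E_2),\qquad
\tilde e=e+\tfrac2{\sqrt3}\nu_1\,iw .
\]
After the shift, the slices are proportional to
\[
Z_1=-\nu_1\,v\ot\tilde e+(v+\nu_2e)\ot w,\qquad
Z_2=(v+\nu_1e)\ot\tilde e+e\ot w .
\]
The planes $\spn(v,e)$ and $\spn(w,\tilde e)$ meet along
$\hat e=e-\frac43\nu_1v=\tilde e+\frac23\nu_1w$. Their new orthonormal bases
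$(\hat u,\hat e)$ and $(\hat v,\hat e)$ satisfy
\[
v=\hat u-\tfrac43\nu_1\hat e,\quad e=\hat e+\tfrac43\nu_1\hat u,\quad
w=\hat v+\tfrac23\nu_1\hat e,\quad\tilde e=\hat e-\tfrac23\nu_1\hat v .
\]
Substitution yields
\begin{align*}
Z_1&=\hat u\ot\hat v-\tfrac13\nu_1\,\hat u\ot\hat e
     +(\nu_2-\tfrac43\nu_1)\,\hat e\ot\hat v,\\
Z_2&=\hat u\ot\hat e+\hat e\ot\hat v+\tfrac13\nu_1\,\hat e\ot\hat e
     +\tfrac23\nu_1\,\hat u\ot\hat v .
\end{align*}
Subtracting from each a multiple of the other puts them in the form of
$E_1,E_2$, with $\nu_1^+=\frac12(\nu_1-\nu_2)$ and $\nu_2^+=\frac13\nu_1$.
\end{proof}

We can now prove the main result. Its hypothesis holds on a nonempty open
set of starting factors, by \eqref{eq:start}.

\begin{theorem}\label{thm:main}
Apply ALS of rank two to the determinant tensor $T$, from any starting point
with $\|T-X^0\|^2<4$. Then the following assertions hold.
\begin{enumerate}
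\item[\rm(i)] Every subproblem has a unique solution, and $\|T-X^k\|^2$
decreases to the infimum $15/4$.
\item[\rm(ii)] There are $Q\in SO(3)$ and real numbers $\theta_k$ such that
\[
X^k=QR_{\theta_k}W+o(1),\qquad
\theta_{k+1}-\theta_k\sim-\frac1{12\sqrt3\,k}.
\]
\item[\rm(iii)] The sequence $\{X^k\}$ diverges. Its set of cluster points
is the circle $\{QR_\theta W\mid\theta\in\RR\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Item (i) follows from Lemmas~\ref{lem:intrinsic} and \ref{lem:global}.

We next pass to coordinates. By Lemma~\ref{lem:global}, the planes
$\LL(Y^j)$ approach the orbit $\mathcal O=SO(3)\cdot\PP(0)$. A rotation
taking $\PP(0)$ to $\PP(p)$ preserves the lines $\RR e$ and $\RR u$, and
there are only four such rotations. So we can choose $\rho>0$ such that
\eqref{eq:step} holds for $\|p\|\le\rho$, and $p=0$ is the only point of
this ball with $\PP(p)\in\mathcal O$. Choose $\rho'\in(0,\rho)$ such that
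$\|p\|\le\rho'$ implies $\|p^+\|\le\rho$. On $\rho'\le\|p\|\le\rho$, the
distance from $\PP(p)$ to $\mathcal O$ is bounded away from zero. By
induction from a sufficiently large index $j_0$, we obtain
\[
\LL(Y^j)=Q_j\PP(p_j),\qquad p_{j+1}=p_j^+,\qquad Q_{j+1}=Q_jQ(p_j),
\]
with $\|p_j\|\le\rho'$, and hence $p_j\to0$. Moreover $d_j:=d(p_j)>0$,
because $Y^j$ has rank two.

By \eqref{eq:nu} and Lemma~\ref{lem:rec}, the $\nu$-component of $p_j$ tends
to zero geometrically. By \eqref{eq:d}, $d_{j+1}/d_j\to1$. So along the run,
the terms $O(\|\nu\|)$ in Lemma~\ref{lem:local} are summable and are
$o(d_j^2)$. Dividing \eqref{eq:zeta} by $d_{j+1}^2$ and using
Lemma~\ref{lem:rec} again gives
\[
\frac{(\ell_j,\phi_j)^\top}{d_j^2}\longrightarrow
(I-M_2)^{-1}\binom10=\binom{3/5}{-1/(5\sqrt3)} .
\]
Inserting this into \eqref{eq:d} yields $d_{j+1}^{-2}-d_j^{-2}\to12/5$.
Therefore
\begin{equation}\label{eq:rate}
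d_j^2\sim\frac5{12j},\qquad\phi_j\sim-\frac1{12\sqrt3\,j}.
\end{equation}

Let $\Theta_j=\sum_{m=j_0}^{j-1}\psi_m$. By \eqref{eq:Q}, the rotations
$Q_jR_{-\Theta_j}$ have summable increments and converge. Furthermore,
\[
X^k=Q_{3k-1}\,\sigma\Pi(\PP(p_{3k-1}))=Q_{3k-1}W+o(1).
\]
Modulo $2\pi$, the angle $\Theta_{3k-1}$ differs by a constant from
$\theta_k:=\sum_{m=j_0}^{3k-2}\phi_m$. Together with \eqref{eq:rate}, this
proves (ii).

Finally, $\theta_k\to-\infty$ with increments tending to zero, so the
$\theta_k$ cluster at every angle modulo $2\pi$. The first unfolding of
$R_\theta W$ has column space $\spn(R_\theta u_1,e)$. Thus
$R_\theta W\ne W$ for $\theta\notin\pi\mathbb Z$, and (iii) follows.
\end{proof}

\begin{remark}
Rank two is minimal, since ALS of rank one always converges \cite{Usc15}.
Divergent runs exist for every rank $R\ge2$ and every order at least three.
To raise the rank, take the direct sum of $T$ with a diagonal tensor of size
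$R-2$, and start the additional terms at their exact values; the normal
equations then decouple. To raise the order, tensor the data and every term
with fixed unit vectors; the additional steps then change nothing.
\end{remark}

\section{Conclusions}\label{Sec:Con}
We have shown that a polynomial objective and uniquely solvable subproblems
do not make alternating minimization converge, even in its most widely used
instances. For two-block least squares, boundedness gives convergence of the
fitted values but not of the iterates. Without boundedness even the fitted
values can diverge, as they do for ALS on the determinant tensor.

The data in our examples are special, and we make no claim about generic
data. The runs obtained from Theorem~\ref{thm:lift} lie in an invariant
subspace, whereas the other counterexamples hold on open sets of starting
points. The rotation in Theorem~\ref{thm:main} is logarithmically slow, so a
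stopping rule based on the change between iterates would not detect it.

Three questions remain open. Does almost every starting point eventually
satisfy the hypothesis of Theorem~\ref{thm:main}? Do the tensors in
\eqref{eq:CP} converge whenever the factors are bounded? Do proximal terms
force the fitted values to converge along unbounded runs?

\end{document}
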